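\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{No stepsize sequence guarantees both iterate and value convergence\\
for a Mann-type splitting algorithm in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muu and Le combined two proximal steps with a Mann step to find a fixed point of a
nonexpansive mapping that also solves an equilibrium problem. We study the last iterate of
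their algorithm in Hilbert space when the equilibrium problem is the minimization of a sum of
two Lipschitz convex functions on a bounded set, the Mann weight is fixed, and the stepsize
parameters $\beta_k\in(0,1]$ are chosen in advance. Their conditions $\sum\beta_k=\infty$ and
$\sum\beta_k^2<\infty$ are necessary for the iterates to converge weakly to a solution on
all instances. Yet for every square-summable sequence there is an instance on which the
objective values do not tend to the minimum. So no sequence guarantees both kinds of convergence.
For every sequence, the worst-case error after $N$ steps is at least of order $N^{-1/4}$.
If the steps are not normalized and the sequence is convex, this error has the exact order
$\beta_N+1/(1+\beta_N\sqrt N)$, so the order $N^{-1/4}$ is attained. With the original
normalization and an arbitrary choice of subgradients, it stays above a positive constant for every
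nonincreasing sequence.
\end{abstract}

\section{Introduction}

Let $C$ be a closed convex set in a real Hilbert space $\HH$, let $T:C\to C$ be nonexpansive,
and let $f=f_1+f_2$ be a sum of two bifunctions. Imposing a fixed point condition on the
equilibrium problem of Blum and Oettli \cite{BO} leads to the problem
\[
\text{Find } x\in C \text{ with } T(x)=x \text{ and } f(x,y)\ge 0 \text{ for all } y\in C. \tag{$P$}
\]
Muu and Le \cite{ML} solve $(P)$ by a proximal step for $f_1$, a proximal step for $f_2$, and a
Mann step for $T$. Their stepsizes are obtained, as in \cite{SS}, by normalizing a sequence with
\begin{equation}\label{steps}
\sum_{k=0}^\infty\beta_k=\infty,\qquad \sum_{k=0}^\infty\beta_k^2<\infty .
\end{equation}
Their theorem asserts weak convergence of the iterates $x^k$ for paramonotone, pseudo-monotone $f$,
under convexity and semicontinuity assumptions. The proof shows that $f(x^k,x^*)\to0$ along a
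subsequence, where $x^*$ is a solution. One may ask whether \eqref{steps} can be relaxed, whether
the whole sequence $f(x^k,x^*)$ tends to zero, and whether it does so at some rate. We study these
questions in the basic case $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$, where $-f(x^k,x^*)$ is the
error in the objective $\varphi_1+\varphi_2$.

The results known for the separate parts of the algorithm are positive. Under \eqref{steps},
the projected subgradient method with bounded subgradients has weakly convergent iterates and
convergent values \cite{AIS}. With the Mann step deleted, the algorithm is the incremental
proximal method \cite{Pa,Be}. For a suitable constant stepsize, its last iterate has error $N^{-1/2}$ up
to a logarithmic factor, as shown by Cai and Diakonikolas \cite{CD}. The exponent $1/2$ also governs
the last iterate of subgradient and stochastic proximal methods \cite{HLPR,ZG,VFA}, and the
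residual of the Mann iteration \cite{CSV}. The closest negative results we know are the firmly
nonexpansive mappings whose iterates converge only weakly \cite{GL,BT}. These involve no objective
acting on the iterates. Sharp thresholds for vanishing resolvent parameters were recently found in
\cite{Su}, for a viscosity scheme in which the bifunction is not split.

We show that the combination behaves differently from its parts. We take $C$ bounded,
$\varphi_1,\varphi_2$ convex and Lipschitz, the Mann weight fixed, and $\beta_k\in(0,1]$ chosen in
advance. No bound is placed on the dimension. Our results are the following.

$\bullet$ Conditions \eqref{steps} are necessary for the iterates to converge to a solution on all
instances, already for linear $\varphi_1,\varphi_2$ in the plane (Theorem \ref{thm:iter}).

$\bullet$ For every square-summable sequence, and for every nonincreasing sequence with
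$\liminf\sqrt k\,\beta_k<\infty$, the values fail to converge to the minimum on some instance
(Theorem \ref{thm:val}). Hence no sequence guarantees both kinds of convergence.

$\bullet$ Every sequence, even one tuned to $N$, has worst-case error at least of order
$N^{-1/4}$ at step $N$ (Theorem \ref{thm:low}). Without normalization, the exact order for every
convex sequence is $\beta_N+1/(1+\beta_N\sqrt N)$ (Theorem \ref{thm:exact}). So
$\beta_k=(k+1)^{-1/4}$ has the optimal order.

$\bullet$ With the normalization of \cite{ML} and an arbitrary choice of subgradients, no
nonincreasing sequence gives any uniform rate, even in $\R^4$ (Theorem \ref{thm:norm}).

Two effects are responsible. When the steps are small, $T$ can carry the iterates through a
region of large error before the proximal steps have time to act. When they are large, the
splitting leaves a bias of order $\beta_k$, which $T$ can accumulate into a drift.

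Section \ref{sec:pre} collects the tools. Section \ref{sec:main} states the setting and proves the
theorems. Section \ref{sec:app} applies them to particular stepsizes and special cases, and
Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $t_+=\max\{t,0\}$ and denote by $P_D$ the projection onto a closed convex set $D$.
Throughout, we fix $\gamma\in(0,1)$ and put
\[
\alpha:=1-\gamma,\qquad K:=216/\alpha .
\]

\begin{defi}
A mapping is \emph{firmly nonexpansive} if it equals $(I+R)/2$ with $R$ nonexpansive.
A \emph{stepsize sequence} is a sequence $\beta=\{\beta_k\}_{k\ge0}$ in $(0,1]$. It is \emph{convex}
if $\beta_{k-1}-\beta_k$ is nonincreasing in $k$.
\end{defi}

A convex stepsize sequence is nonincreasing, because it is bounded.
The next lemma lists standard facts (see \cite{BC}, and \cite{Ki} for (v)).

\begin{lem}\label{lem:std}
\begin{itemize}
\item[(i)] $\|\gamma x+\alpha y\|^2=\gamma\|x\|^2+\alpha\|y\|^2-\alpha\gamma\|x-y\|^2$ for $x,y\in\HH$.
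\item[(ii)] A nonnegative sequence $\{b_k\}$ with $\sum(b_{k+1}-b_k)_+<\infty$ converges.
\item[(iii)] If $T:C\to C$ is nonexpansive and $x^k-T(x^k)\to0$, then all weak cluster points of
$\{x^k\}$ lie in $\Fix(T)$.
\item[(iv)] If $\|x^k-p\|$ converges for every $p$ in a set $\Omega$, then at most one weak
cluster point of $\{x^k\}$ lies in $\Omega$.
\item[(v)] A nonexpansive mapping from a subset of $\HH$ into $\HH$ has a nonexpansive extension to $\HH$.
\item[(vi)] If $\psi$ is convex and $y$ minimizes $\psi+\frac12\|\cdot-x\|^2$ over $C$, then for all $v\in C$
\[
\|y-v\|^2+\|y-x\|^2-\|x-v\|^2=2\langle x-y,v-y\rangle\le 2(\psi(v)-\psi(y)).
\]
\end{itemize}
\end{lem}

We need Mann orbits that travel at a prescribed speed and never come back. Define
$\Gamma:\R\to L^2(\R)$ by $\Gamma(t)(\xi)=(2/\pi)^{1/4}e^{-(\xi-t)^2}$. Then
\[
\langle\Gamma(t),\Gamma(s)\rangle=e^{-(t-s)^2/2},\qquad \|\Gamma'(t)\|=1,\qquad \|\Gamma''(t)\|=\sqrt3 .
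\]
The idea of prescribing an orbit and then extending the mapping goes back to Genel and
Lindenstrauss \cite{GL}, and we take the use of a Gaussian curve from Bauschke and Tung \cite{BT}.
The increments in \cite{BT} decrease strictly. We need long constant stretches and a given Mann
weight, so we include a proof.

\begin{lem}\label{lem:orbit}
Let $2K\le\ell_k\le\ell_{k+1}\le\ell_k+1$ for $k\ge0$, and let $K\sum_k\ell_k^{-2}\le\frac12$. Put
\[
s_k=1/\ell_k,\qquad t_k=\sum_{i<k}s_i,\qquad r_k=\prod_{i<k}(1-Ks_i^2),\qquad w^k=r_k\Gamma(t_k).
\]
Then $\frac12\le r_k\le1$, and the closed unit ball $B$ of $L^2(\R)$ has a firmly nonexpansive self-mapping $T$
with $T(0)=0$ and $w^{k+1}=\gamma w^k+\alpha T(w^k)$ for all $k$.
\end{lem}

\begin{proof}
We have $r_k\ge1-K\sum s_i^2\ge\frac12$, $Ks_k\le\frac12$ and $0\le s_k-s_{k+1}\le s_k^2$.
Let $a^k=w^k-w^{k+1}$. Fix $j<k$ and put $\tau=t_k-t_j$ and $\mu=\min\{1,\tau\}$. Then
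\begin{equation}\label{dist}
\|w^j-w^k\|^2=(r_j-r_k)^2+2r_jr_k(1-e^{-\tau^2/2})\ge r_j^2\mu^2/3 .
\end{equation}
With $A=1-Ks_j^2$ we have $0\le r_{j+1}-r_{k+1}\le A(r_j-r_k)$, $r_{j+1}r_{k+1}\le Ar_jr_k$ and
$0<t_{k+1}-t_{j+1}\le\tau$. The equality in \eqref{dist} therefore gives
$\|w^{j+1}-w^{k+1}\|^2\le A\|w^j-w^k\|^2$, and so
\begin{equation}\label{mono}
2\langle a^j-a^k,w^j-w^k\rangle\ge Ks_j^2\|w^j-w^k\|^2 .
\end{equation}

Next, $a^k=r_kb(t_k,s_k)$, where $b(t,s)=\Gamma(t)-(1-Ks^2)\Gamma(t+s)$. For $0<Ks\le\frac12$,
\[
\|b\|\le2s,\qquad\|\partial_tb\|\le3s,\qquad\|\partial_sb\|\le2 .
\]
Since $s_j-s_k\le\sum_{j\le i<k}s_i^2\le s_j\tau$, we get
$\|b(t_j,s_j)-b(t_k,s_k)\|\le\min\{4s_j,5s_j\tau\}\le5s_j\mu$.
Also $1-r_k/r_j\le K\sum_{j\le i<k}s_i^2\le\mu/2$. Hence $\|a^j-a^k\|\le6r_js_j\mu$.
By \eqref{dist} and \eqref{mono},
\[
\|a^j-a^k\|^2\le108s_j^2\|w^j-w^k\|^2\le\alpha\langle a^j-a^k,w^j-w^k\rangle .
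\]
In the same way, $\|w^{j+1}\|^2\le A\|w^j\|^2$ and $\|a^j\|\le2s_j\|w^j\|$ give
$\|a^j\|^2\le\alpha\langle a^j,w^j\rangle$. These two inequalities say that the mapping
defined by $R(0)=0$ and $R(w^k)=w^k-2a^k/\alpha$ is nonexpansive. In particular $R(w^k)\in B$.
Extend $R$ by Lemma \ref{lem:std}(v) and take $T=(I+P_BR)/2$.
\end{proof}

\section{The problem, the algorithm and the limits of its convergence}\label{sec:main}

\subsection{The problem and the algorithm}

An \emph{instance} consists of $\HH$, $C$, $T$, $\varphi_1$, $\varphi_2$ and a point $x^0\in C$
such that the following hold, with $\varphi=\varphi_1+\varphi_2$.
\begin{itemize}
\item[(A1)] $C$ is closed, convex and of diameter at most $2$, and $T:C\to C$ is nonexpansive.
\item[(A2)] $\varphi_1,\varphi_2:\HH\to\R$ are convex and $1$-Lipschitz.
\item[(A3)] $\Omega:=\Fix(T)\cap\argmin_C\varphi$ is nonempty.
\end{itemize}
For $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$, the set $\Omega$ is the solution set of $(P)$, and the
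data satisfy all hypotheses of \cite[Theorem 1]{ML}. Our negative results therefore apply to the
larger class considered there. For $x\in C$ we put $\err(x)=\varphi(x)-\min_C\varphi\in[0,4]$.

\begin{alg}\label{alg}
Let $\beta$ be a stepsize sequence. For $k=0,1,\ldots$, pick any $g_i^k\in\partial\varphi_i(x^k)$, $i=1,2$,
and define $\lambda_k$ by one of the two rules
\[
\lambda_k=\frac{\beta_k}{\max\{\beta_k,\|g_1^k\|,\|g_2^k\|\}}\quad\text{(normalized rule)},
\qquad \lambda_k=\beta_k\quad\text{(prescribed rule)}.
\]
Then compute
\begin{align*}
y^k&=\argmin\{\lambda_k\varphi_1(y)+\tfrac12\|y-x^k\|^2\mid y\in C\},\\
z^k&=\argmin\{\lambda_k\varphi_2(z)+\tfrac12\|z-y^k\|^2\mid z\in C\},\\
x^{k+1}&=\gamma z^k+\alpha T(x^k).
\end{align*}
\end{alg}

The normalized rule gives the algorithm of \cite{ML}. Under it, a value $\beta_k>1$ would act
exactly as $\beta_k=1$, so the restriction $\beta_k\le1$ loses nothing. Both rules satisfy
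$\lambda_k\ge\beta_k$ and $\lambda_k\|g_i^k\|\le\beta_k$. We call an instance \emph{calibrated} if
$\varphi_1$ or $\varphi_2$ is a linear functional of norm $1$. On such an instance both rules give
$\lambda_k=\beta_k$. \emph{A statement that names no rule holds for each of them.}

\begin{defi}
The sequence $\beta$ \emph{guarantees convergence of the iterates} if $\{x^k\}$ converges weakly to
a point of $\Omega$ for all instances and all choices of subgradients. It \emph{guarantees
convergence of the values} if $\err(x^k)\to0$ for all instances and choices. We denote by $E_N(\beta)$
the supremum of $\err(x^N)$ over all instances and choices.
\end{defi}

Our first estimate is the one in the proof of \cite[Proposition 1]{ML}, with the constant $5$ in place of $2$.

\begin{prop}\label{prop:basic}
For all $k$ and all $p\in\Omega$ we have $\|z^k-x^k\|\le\sqrt5\beta_k$ and
\begin{equation}\label{basic}
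\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2\gamma\beta_k\err(x^k)-\alpha\gamma\|z^k-T(x^k)\|^2+5\gamma\beta_k^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $a=\|y^k-x^k\|$ and $b=\|z^k-y^k\|$. The subgradient inequality gives
$\lambda_k(\varphi_1(x^k)-\varphi_1(y^k))\le\beta_ka$ and
$\lambda_k(\varphi_2(x^k)-\varphi_2(z^k))\le\beta_k(a+b)$. Applying Lemma \ref{lem:std}(vi) twice, we get
for $v\in C$
\[
\|z^k-v\|^2-\|x^k-v\|^2-2\lambda_k(\varphi(v)-\varphi(x^k))
\le4\beta_ka-a^2+2\beta_kb-b^2\le5\beta_k^2 .
\]
For the first claim take $v=x^k$. For the second take $v=p$, and use Lemma \ref{lem:std}(i) together with
$\|T(x^k)-p\|\le\|x^k-p\|$.
\end{proof}

\subsection{Two families of instances}

In the first family, the objective vanishes near the orbit of Lemma \ref{lem:orbit}, except on
stretches where the steps have a small sum.

\begin{prop}\label{prop:bump}
Let $\{t_k\}$ be as in Lemma \ref{lem:orbit}, let $J$ be a nonempty set of indices, and let
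\[
W=\{k\le\sup J\mid |t_k-t_n|<3\text{ for some }n\in J\}.
\]
Suppose that $\theta\in(0,1]$ and $\theta\sum_{k\in W}\beta_k\le\frac18$. Then there is a calibrated
instance, with $T$ firmly nonexpansive, on which $x^n$, $y^n$ and $z^n$ have error at least
$\theta/8$ for every $n\in J$.
\end{prop}

\begin{proof}
Take $\HH=L^2(\R)\times\R$ and $C=B\times\{0\}$, which we identify with $B$. Take $T$ from Lemma
\ref{lem:orbit}, $x^0=w^0$, and
\[
\varphi_1(x,s)=\theta\sup_{n\in J}\big(\langle\Gamma(t_n),x\rangle-\tfrac14\big)_+,\qquad\varphi_2(x,s)=s .
\]
Then $0\in\Omega$ and $z^k=y^k$. Lemma \ref{lem:std}(vi) with $v=x^k$ gives $\|z^k-x^k\|\le\theta\beta_k$.

Let $\sigma_k=\theta\sum_{i\in W,\,i<k}\beta_i\le\frac18$. Suppose that $k\le\sup J$ and
$\|x^k-w^k\|\le\sigma_k$, as is true for $k=0$. If $k\notin W$, then
$\langle\Gamma(t_n),x^k\rangle\le e^{-9/2}+\frac18<\frac14$ for all $n\in J$. In that case $x^k$ minimizes
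$\varphi_1$, so $z^k=x^k$. Whether or not $k\in W$, it follows that $\|z^k-w^k\|\le\sigma_{k+1}$, and
hence $\|x^{k+1}-w^{k+1}\|\le\gamma\sigma_{k+1}+\alpha\sigma_k\le\sigma_{k+1}$.

By induction, $x^n$ and $y^n=z^n$ are within $\frac18$ of $w^n$ for $n\in J$. Their inner products
with $\Gamma(t_n)$ are thus at least $r_n-\frac18\ge\frac38$.
\end{proof}

In the second family, one coordinate $u$ records the bias of the splitting, and $T$ feeds it into the
other coordinates.

\begin{prop}\label{prop:bias}
Let $D\ni0$ be a closed convex set of diameter at most $1$ in a Hilbert space, and let $v_0\in D$.
Let $\psi$ be convex and $\frac12$-Lipschitz on that space, with $\psi\ge\psi(0)=0$ on $D$.
Let $S:[0,1]\times D\to D$ be nonexpansive with $S(0,0)=0$. Then
\[
C=[0,1]\times D,\quad\varphi_1(u,v)=u,\quad\varphi_2(u,v)=-\tfrac u2+\psi(v),\quad T(u,v)=(0,S(u,v))
\]
and $x^0=(1,v_0)$ form a calibrated instance with $\err(u,v)=u/2+\psi(v)$.
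Its iterates $x^k=(u_k,v_k)$ satisfy
\begin{equation}\label{uv}
u_{k+1}=\gamma\max\{u_k-\beta_k/2,\ \beta_k/2\},\qquad v_{k+1}=\gamma\hat v_k+\alpha S(u_k,v_k),
\end{equation}
where $\hat v_k$ minimizes $\beta_k\psi+\frac12\|\cdot-v_k\|^2$ over $D$. Moreover, $u_k\to0$ if and
only if $\beta_k\to0$, and $\{u_k\}$ is nonincreasing if $\beta$ is.
\end{prop}

\begin{proof}
The origin lies in $\Omega$, and (A1), (A2) are clear. The subproblems separate and give
\[
y^k=((u_k-\beta_k)_+,\,v_k),\qquad z^k=((u_k-\beta_k)_++\beta_k/2,\,\hat v_k),
\]
whence \eqref{uv}. The assertion on limits follows from $\gamma\beta_k/2\le u_{k+1}\le\gamma(u_k+\beta_k)$.
If $\beta$ is nonincreasing, then $u_k\ge\gamma\beta_k/2$ for all $k$, and so $u_{k+1}\le u_k$.
\end{proof}

Any instance of this family shows that
\begin{equation}\label{floor}
E_N(\beta)\ge\err(x^N)\ge\gamma\beta_{N-1}/4\qquad(N\ge1).
\end{equation}

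\subsection{Convergence of the iterates and of the values}

\begin{thm}\label{thm:iter}
A stepsize sequence guarantees convergence of the iterates if and only if it satisfies
\eqref{steps}. If \eqref{steps} fails, there is a counterexample with $C=[0,1]^2$ and linear
$\varphi_1,\varphi_2$.
\end{thm}

\begin{proof}
\emph{Necessity.} We use Proposition \ref{prop:bias} with $D=[0,1]$ and $v_0=1$.
If $\beta_k\not\to0$, take $\psi=0$ and $S(u,v)=v$. Then $u_k\not\to0$, while $u=0$ on $\Omega$.
If $\sum\beta_k<\infty$, take $S(u,v)=v$ and $\psi(v)=\theta v$, with $\theta\in(0,\frac12]$ and
$\theta\sum\beta_k<1$. Then $\Omega=\{0\}$ and $v_k\ge1-\theta\sum\beta_i>0$.

The remaining case is $\beta_k\to0$ and $\sum\beta_k^2=\infty$. The sequence $\{u_k\}$ does not
depend on $S$ or $\psi$. It is positive, tends to $0$, and has $\sum u_k^2=\infty$.
Put $q_1=1$. Given $q_j$, choose $n_j>m_j\ge j$ such that
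\[
u_k\le q_j\ \text{ for }k\ge m_j,\qquad\prod_{m_j\le k<n_j}(1-\alpha u_k^2/9)\le\tfrac13 ,
\]
and put $p_j=\min_{m_j\le k<n_j}u_k$ and $q_{j+1}=p_j/9$. Since $\log9>1$, there is a $C^1$ function
$a:(0,1]\to[0,1]$ with $|ua'(u)|\le1$ that equals $0$ on $[p_j,q_j]$ for even $j$ and $1$ on
$[p_j,q_j]$ for odd $j$. Take $\psi=0$ and
\[
S(u,v)=v+\frac{u^2}9\,(a(u)-v)\quad(u>0),\qquad S(0,v)=v .
\]
This mapping is continuous with values in $[0,1]$. For $u>0$ we have $|\partial_uS|\le u/3$ and
$\partial_vS=1-u^2/9$. So $\|\nabla S\|\le1$, and $S$ is nonexpansive. By \eqref{uv},
\[
v_{k+1}-a(u_k)=(1-\alpha u_k^2/9)(v_k-a(u_k)).
\]
Thus $v_{n_j}\le\frac13$ for even $j$ and $v_{n_j}\ge\frac23$ for odd $j$, and $\{x^k\}$ diverges.

\emph{Sufficiency.} Assume \eqref{steps}. By Proposition \ref{prop:basic} and Lemma \ref{lem:std}(ii),
$\|x^k-p\|$ converges for every $p\in\Omega$, $x^k-T(x^k)\to0$, and $\sum\beta_k\err(x^k)<\infty$.
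In particular $\liminf\err(x^k)=0$. Since $\varphi$ is weakly lower semicontinuous, Lemma
\ref{lem:std}(iii) and (iv) show that exactly one weak cluster point $p$ lies in $\Omega$, and that every
subsequence with $\err(x^k)\to0$ converges weakly to $p$.

Suppose that $q\ne p$ is another weak cluster point. Put $b_k=\|x^k-q\|^2$, $d=\|p-q\|^2$ and
$\ell=\lim\|x^k-p\|^2$. As $q\in\Fix(T)$, we have $\|x^{k+1}-q\|\le\|x^k-q\|+\sqrt5\beta_k$, so that
$b_{k+1}\le b_k+9\beta_k$. The identity
\[
b_k=\|x^k-p\|^2+2\langle x^k-p,p-q\rangle+d
\]
shows that $b_k\to\ell-d$ along one subsequence, and that $b_k\to\ell+d$ along every subsequence
with $\err(x^k)\to0$. Hence $\err(x^k)$ is bounded away from $0$ on the large indices with $b_k\le\ell$,
and the sum of $\beta_k$ over these indices is finite. By Lemma \ref{lem:std}(ii), the sequence
$\min\{b_k,\ell\}$ converges. But both $\ell-d$ and $\ell$ are cluster points of it, a contradiction.
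\end{proof}

\begin{rem}
The sufficiency is a case of \cite[Theorem 1]{ML}. The last step of the proof given there passes from
one subsequence to the whole sequence, which needs a further argument in infinite dimension.
The usual one is to prove $\err(x^k)\to0$, as in \cite{AIS}. The next theorem rules this out, which is
why we applied the crossing argument of \cite{AIS} to $b_k$ instead.
\end{rem}

\begin{thm}\label{thm:val}
Suppose that $\sum\beta_k^2<\infty$, or that $\beta$ is nonincreasing and
$\liminf\sqrt k\,\beta_k<\infty$. Then there is an instance with $\limsup\err(x^k)>0$.
If $\sum\beta_k^2<\infty$, one can take $T$ firmly nonexpansive and $\limsup\err(x^k)\ge\frac18$.
\end{thm}

\begin{proof}
\emph{Case 1: $\liminf_n n^{-1/2}\sum_{n\le k<2n}\beta_k=0$.} By the Cauchy--Schwarz inequality this
covers all square-summable sequences. It also covers the nonincreasing ones with $\liminf\sqrt k\,\beta_k=0$.

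Put $\varepsilon_j=2^{-j}/K$, $n_0=0$ and $L_0=\lceil8K\rceil$. For $j\ge1$ choose $n_j$ such that,
with $L_j=\lceil\sqrt{n_j}/\varepsilon_j\rceil$,
\[
\sum_{n_j\le k<2n_j}\beta_k\le\varepsilon_j^2\sqrt{n_j},\qquad L_j>L_{j-1},\qquad2n_{j-1}+6L_j\le n_j .
\]
Let $\ell_0=L_0$, and let $\ell_{k+1}=\min\{\ell_k+1,L_j\}$ for $2n_{j-1}\le k<2n_j$. Then $\ell_k=L_j$
for $n_j\le k\le2n_j$. Counting first occurrences and repetitions of a value separately, we get
\[
\sum_k\ell_k^{-2}\le\frac2{L_0}+\sum_{j\ge1}\frac{2n_j}{L_j^2}\le\frac1{4K}+\frac2{3K^2}\le\frac1{2K}.
\]
So Lemma \ref{lem:orbit} applies. The interval $[n_j,2n_j)$ contains at least $n_j/(12L_j)$
disjoint runs of $6L_j$ consecutive integers. On one of them, say $[m_j-3L_j,m_j+3L_j)$, the sum of
the $\beta_k$ is at most $12L_j\varepsilon_j^2/\sqrt{n_j}\le24\varepsilon_j$. This run contains every
$k$ with $|t_k-t_{m_j}|<3$. Since $\sum_{j\ge1}24\varepsilon_j<\frac18$, Proposition \ref{prop:bump} with
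$J=\{m_j\mid j\ge1\}$ and $\theta=1$ gives the required instance.

\emph{Case 2: $\beta$ is nonincreasing and $0<\liminf\sqrt k\,\beta_k<\infty$.} We use Proposition
\ref{prop:bias}, and let the bias launch pulses that travel along shift operators.
We have $u_k\downarrow0$, and there is $\varepsilon\in(0,\frac14]$ with $u_k\ge2\varepsilon/\sqrt k$ for
all $k\ge1$. By monotonicity there is also $A\ge1$ such that
\begin{equation}\label{goodL}
\beta_{L^2}\le A/L
\end{equation}
for infinitely many integers $L$. Put $R=14/(\alpha\gamma)$ and $\theta=\alpha\varepsilon/(6AR^2)$.

\emph{Step 1: one pulse.} For an integer $L\ge2$ let $\sigma=L^{-1/2}$, $a=\varepsilon\sigma$ and
$\chi_L(u)=\min\{a,(u-a)_+\}$. For $\xi=(r,w)\in\R\times\ell^2$ define
\[
S_L(u,\xi)=\big(r+\sigma g,\ (g_+/2,w_0,w_1,\ldots)\big),\qquad\text{where } g=\chi_L(u)-\sigma r .
\]
Let $\Delta$ denote the difference between the values at two arguments. Since $\sigma^2+\frac14\le1$, we have
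$(\Delta r+\sigma\Delta g)^2+(\Delta g)^2/4\le(\Delta r)^2+(\Delta g+\sigma\Delta r)^2$. Therefore
\begin{equation}\label{block}
\|\Delta S_L\|^2\le(\Delta\chi_L)^2+\|\Delta\xi\|^2,\qquad S_L(0,0)=0 .
\end{equation}
Define $\xi_L^k=(r_k,w^k)$ by $\xi_L^0=0$ and $\xi_L^{k+1}=\gamma\xi_L^k+\alpha S_L(u_k,\xi_L^k)$, and let
$g_k=\chi_L(u_k)-\sigma r_k$. Then
\[
r_{k+1}=(1-\alpha/L)r_k+\alpha\sigma\chi_L(u_k),\qquad
g_{k+1}=(1-\alpha/L)g_k+\chi_L(u_{k+1})-\chi_L(u_k).
\]
The sequence $\chi_L(u_k)$ is nonincreasing, equals $a$ for $k\le L$, and is eventually $0$.
Hence $0\le r_k\le\varepsilon$ and $r_k\to0$. Also $g_k\le a(1-\alpha/L)^k$, with equality for $k\le L$.
Let $\pi_n\in\ell^2$ be the binomial distribution with parameters $n$ and $\alpha$. Then
\begin{equation}\label{pulse}
w^k=\frac\alpha2\sum_{i<k}(g_i)_+\,\pi_{k-1-i},\qquad\frac\alpha2\sum_{i\ge0}(g_i)_+\le\frac{aL}2 .
\end{equation}
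By induction all entries of $w^k$ lie in $[0,a/2]$, so $\|w^k\|^2\le a^2L/4=\varepsilon^2/4$.
Since $\|\pi_n\|\to0$, we also have $w^k\to0$. Together with \eqref{block} this gives
\begin{equation}\label{size}
\|\xi_L^k\|^2\le\tfrac54\varepsilon^2,\qquad\lim_{k\to\infty}\xi_L^k=0,\qquad\|\xi_L^k\|\le k\varepsilon/\sqrt L .
\end{equation}

\emph{Step 2: the instance.} By \eqref{size} we can choose successively integers $L_j\ge3R/\alpha$, $j\ge1$,
satisfying \eqref{goodL} and $L_{j+1}\ge4L_j$, such that the finite sets
$\{k\mid\|\xi_{L_j}^k\|>2^{-j}\varepsilon\}$ are pairwise disjoint. Then
$\sum_j\|\xi_{L_j}^k\|^2\le2\varepsilon^2$ for all $k$.

Consider the Hilbert sum of copies of $\R\times\ell^2$ indexed by $j$, and let $\hat S(u,\cdot)$ act as
$S_{L_j}(u,\cdot)$ on block $j$. The functions $\chi_{L_j}$ vary on nonoverlapping intervals, so
$\sum_j|\Delta\chi_{L_j}|\le|\Delta u|$. By \eqref{block}, $\hat S$ is nonexpansive and
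$\|\hat S(u,v)\|^2\le\|v\|^2+\varepsilon^2$. Let $Q$ be the orthogonal projection that keeps, in block
$j$, only the entries $w_i$ with $i\ge2\alpha L_j^2-RL_j$. In Proposition \ref{prop:bias} take
\[
D=\{v\mid\|v\|\le\tfrac12\},\qquad S=P_D\hat S,\qquad\psi(v)=\theta\|Qv\|,\qquad v_0=0 .
\]
The point $\hat v_k$ arises from $v_k$ by multiplying the component $Qv_k$ by a factor in $[0,1]$, and
$\|\hat v_k-v_k\|\le\theta\beta_k$. By induction on $k$, block $j$ of $v_k$ has the form
$(r_k,\tilde w^k)$, where $(r_k,w^k)=\xi_{L_j}^k$ and $0\le\tilde w^k\le w^k$ entrywise, with equality
in the entries that $Q$ discards. The projection $P_D$ is inactive in each step of this
induction, because $\|\hat S(u_k,v_k)\|^2\le3\varepsilon^2<\frac14$. Consequently
\begin{equation}\label{compare}
\|w^k-\tilde w^k\|\le\|Qw^k\|,\qquad\|w^{k+1}-\tilde w^{k+1}\|\le\|w^k-\tilde w^k\|+\theta\beta_k .
\end{equation}

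\emph{Step 3: arrival of a pulse.} Fix $L=L_j$, and put $N=2L^2$ and $n=N-\lceil2RL/\alpha\rceil$.
Then $N-n\le3RL/\alpha\le L^2$. Every $\pi_i$ with $i\le N$ has variance at most $L^2/2$.
Since $\alpha N-RL\ge\alpha n+RL$, Chebyshev's inequality and \eqref{pulse} give
\[
\|Qw^n\|^2\le\frac a2\cdot\frac{aL}2\cdot\frac1{2R^2}\le\Big(\frac\varepsilon{2R}\Big)^2 .
\]
By \eqref{goodL} and \eqref{compare},
$\|w^N-\tilde w^N\|\le\varepsilon/(2R)+3\theta RA/\alpha=\varepsilon/R$.

For $0\le i<L$ we have $g_i\ge\gamma a$, and by Chebyshev's inequality $\pi_{N-1-i}$ gives mass at least
$\frac12$ to the interval $(\alpha N-2L,\alpha N+L)$. This interval contains at most $3L$ integers, and $Q$
keeps all the corresponding entries. By the Cauchy--Schwarz inequality,
\[
\|Qw^N\|\ge\frac{\alpha\gamma aL}{4\sqrt{3L}}\ge\frac{\alpha\gamma\varepsilon}7=\frac{2\varepsilon}R .
\]
Hence $\err(x^N)\ge\theta\|Q\tilde w^N\|\ge\theta\varepsilon/R$ for $N=2L_j^2$ and every $j$.
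\end{proof}

Theorems \ref{thm:iter} and \ref{thm:val} give the result in the title.

\begin{cor}\label{cor:both}
No stepsize sequence guarantees both convergence of the iterates and convergence of the values.
\end{cor}

\subsection{The rate of the last iterate}

Below, $c$ and $c'$ denote positive constants that depend only on $\gamma$.

\begin{thm}\label{thm:low}
For every stepsize sequence $\beta$ and every $N\ge1$ there is an instance on which each of $x^N$,
$y^N$ and $z^N$ has error at least $cN^{-1/4}$. In particular $E_N(\beta)\ge cN^{-1/4}$.
\end{thm}

\begin{proof}
Put $\Lambda_m=\sum_{k=N-m}^N\beta_k$ and $M=\min\{N,\lfloor12K\sqrt N\rfloor\}$. The sequence
$\ell_k=4K\sqrt N+(k-N)_+$ satisfies $K\sum\ell_k^{-2}\le\frac1{8K}+\frac14$, so Lemma \ref{lem:orbit}
applies. For $J=\{N\}$ we have $W\subseteq[N-M,N]$. Proposition \ref{prop:bump} gives an instance on which
the three errors are at least
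\begin{equation}\label{window}
\frac18\min\Big\{1,\frac1{8\Lambda_M}\Big\}.
\end{equation}
This proves the theorem if $\Lambda_M\le4N^{1/4}$.

Otherwise let $m\le M$ be the least index with $\Lambda_m>4N^{1/4}$. Then $m\ge4$ and
$\Lambda_m\le5N^{1/4}$. Put $h=\alpha\gamma/\sqrt{12K}$ and $\theta=h/(10N^{1/4})$, and apply
Proposition \ref{prop:bias} with
\[
D=[0,1],\qquad\psi(v)=\theta v,\qquad S(u,v)=\min\{1,\sqrt{u^2+v^2}\},\qquad v_0=0 .
\]
We have $\sum_{k=N-m}^{N-1}u_k\ge\frac\gamma2(\Lambda_m-2)\ge\gamma N^{1/4}$. Therefore
\[
U:=\sum_{k=N-m}^{N-1}u_k^2\ge\frac{\gamma^2\sqrt N}m\ge\frac{\gamma^2}{12K}.
\]
The triangle inequality in $\R^2$ gives $\gamma v+\alpha\sqrt{u^2+v^2}\ge\sqrt{v^2+\alpha^2u^2}$ for $v\ge0$.
So \eqref{uv} implies
\[
v_{k+1}\ge G_k(v_k)-\theta\beta_k,\qquad\text{where }G_k(v)=\min\Big\{\alpha,\sqrt{v^2+\alpha^2u_k^2}\Big\}.
\]
Each $G_k$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, and
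$G_{N-1}\circ\cdots\circ G_{N-m}(0)=\alpha\min\{1,\sqrt U\}\ge h$. By induction,
$v_N\ge h-\theta\sum_{k=N-m}^{N-1}\beta_k$. The second coordinates of $x^N$, $y^N$ and $z^N$ are thus
at least $v_N-\theta\beta_N\ge h-\theta\Lambda_m\ge h/2$. So their errors are at least
$\theta h/2=h^2/(20N^{1/4})$.
\end{proof}

For a matching upper bound we must control the increments $d^k=x^{k+1}-x^k$, although the iteration
mapping changes with $k$. For convex sequences the effect of these changes can be summed by parts.

\begin{prop}\label{prop:speed}
Under the prescribed rule with a convex stepsize sequence, $\|d^N\|\le20/\sqrt{\gamma N}$ for all $N\ge1$.
\end{prop}

\begin{proof}
Let $\delta_k=\beta_{k-1}-\beta_k$ and $\Phi_k=\varphi_1(y^k)+\varphi_2(z^k)$. The $\delta_k$ are
nonnegative and nonincreasing with sum at most $1$, so $\delta_k\le1/k$. Also $|\Phi_k-\Phi_i|\le4$ for all $i,k$.
For $k\ge1$ put
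\[
X=d^{k-1},\qquad Y=y^k-y^{k-1},\qquad Z=z^k-z^{k-1},\qquad V=T(x^k)-T(x^{k-1}).
\]
Apply Lemma \ref{lem:std}(vi) to $y^k$ with $v=y^{k-1}$ and to $y^{k-1}$ with $v=y^k$, and add.
Doing the same for $z^k$ and $z^{k-1}$, we obtain
\[
\langle Y-X,Y\rangle\le\delta_k(\varphi_1(y^k)-\varphi_1(y^{k-1})),\qquad
\langle Z-Y,Z\rangle\le\delta_k(\varphi_2(z^k)-\varphi_2(z^{k-1})).
\]
Since $\|X-Y\|^2+\|Y-Z\|^2\ge\frac12\|X-Z\|^2$, the sum of these inequalities yields
\[
\|Z\|^2\le\|X\|^2-\tfrac12\|X-Z\|^2+2\delta_k(\Phi_k-\Phi_{k-1}).
\]
Now $d^k=\gamma Z+\alpha V$ and $\|V\|\le\|X\|$. Moreover,
\[
\|d^k-X\|^2=\|(Z-X)+\alpha(V-Z)\|^2\le3\big(\tfrac12\|X-Z\|^2+\alpha\|Z-V\|^2\big).
\]
Hence Lemma \ref{lem:std}(i) gives
\[
\|d^k\|^2+\tfrac\gamma3\|d^k-d^{k-1}\|^2\le\|d^{k-1}\|^2+2\gamma\delta_k(\Phi_k-\Phi_{k-1}).
\]
By Abel's inequality, $\sum_{k=i+1}^n\delta_k(\Phi_k-\Phi_{k-1})\le4\delta_{i+1}$. So for $0\le i\le n$,
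\begin{equation}\label{second}
\|d^n\|^2+\frac\gamma3\sum_{k=i+1}^n\|d^k-d^{k-1}\|^2\le\|d^i\|^2+\frac8{i+1}.
\end{equation}

Let $b_n=n\|d^n\|^2+8$ for $n\ge1$. Summation by parts, (A1), the Cauchy--Schwarz inequality and \eqref{second} give
\begin{align*}
\sum_{k=n}^{2n}\|d^k\|^2
&=\langle d^n,x^{2n+1}-x^n\rangle+\sum_{k=n+1}^{2n}\langle d^k-d^{k-1},x^{2n+1}-x^k\rangle\\
&\le2\sqrt{b_n}+2\sqrt{3b_n/\gamma}\le6\sqrt{b_n/\gamma}.
\end{align*}
By \eqref{second}, the left side is at least $(n+1)\|d^{2n}\|^2-8$. Thus
$b_{2n}\le12\sqrt{b_n/\gamma}+24$. Since $b_1\le12$, induction shows that $b_n\le196/\gamma$ whenever
$n$ is a power of $2$. Choosing such an $n$ with $n\le N<2n$, we conclude from \eqref{second} that
$\|d^N\|^2\le b_n/n\le392/(\gamma N)$.
\end{proof}

\begin{thm}\label{thm:exact}
Under the prescribed rule, for every convex stepsize sequence $\beta$ and every $N\ge1$,
\[
c\Big(\beta_N+\frac1{1+\beta_N\sqrt N}\Big)\le E_N(\beta)\le c'\Big(\beta_N+\frac1{1+\beta_N\sqrt N}\Big).
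\]
Moreover, $\|x^N-T(x^N)\|\le c'(\beta_N+N^{-1/2})$ on every instance.
\end{thm}

\begin{proof}
For $p\in\Omega$ we have $\|x^N-p\|^2-\|x^{N+1}-p\|^2\le4\|d^N\|$. By \eqref{basic} and Proposition
\ref{prop:speed},
\[
\err(x^N)\le\frac52\beta_N+\frac{40}{\gamma^{3/2}\beta_N\sqrt N}.
\]
Together with $\err\le4$, this gives the upper bound. The bound on the residual follows from
$\alpha(T(x^N)-x^N)=d^N-\gamma(z^N-x^N)$ and Propositions \ref{prop:basic} and \ref{prop:speed}.

For the lower bound, \eqref{floor} gives $E_N(\beta)\ge\gamma\beta_N/4$. With $M$ as in the proof of
Theorem \ref{thm:low}, convexity gives $\beta_{N-M}\le\beta_N+M/N$. Hence
\[
\Lambda_M\le(M+1)(\beta_N+M/N)\le156K^2(1+\beta_N\sqrt N),
\]
and \eqref{window} gives the other term.
\end{proof}

Combining Theorem \ref{thm:exact} with Theorem \ref{thm:val} and \eqref{floor}, we get the counterpart
of Theorem \ref{thm:iter} for the values.

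\begin{cor}\label{cor:val}
Under the prescribed rule, a convex stepsize sequence guarantees convergence of the values if and only
if $\beta_k\to0$ and $\sqrt k\,\beta_k\to\infty$.
\end{cor}

Under the normalized rule, $\lambda_k$ may drop abruptly however regular $\beta$ is. A single such drop
is enough to destroy the rate.

\begin{thm}\label{thm:norm}
Under the normalized rule, $E_N(\beta)\ge\alpha^2\gamma^3/512$ for every nonincreasing stepsize sequence
and every $N\ge1$. This holds already for instances of dimension at most $4$, with a suitable choice
of subgradients.
\end{thm}

\begin{proof}
If $\beta_{N-1}>\frac14$, use \eqref{floor} with $D=[0,1]$. Otherwise let $m$ be the largest integer in
$[1,N]$ with $\beta_{N-m}\le1/(4m)$. Put $n=N-m$ and $b=\max\{\beta_n,1/(4m+4)\}$. Then
\[
\tfrac18\le mb\le\tfrac14,\qquad\beta_k\ge b\ \text{ for }k<n,\qquad\beta_k\le b\ \text{ for }k\ge n .
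\]
Let $\theta=\alpha\gamma/8$, $\sigma=\gamma^2b/2$ and $\kappa=\sqrt{1-\sigma^2}$. In $\R^4$ with
coordinates $(u,p,q,s)$ take $C=[0,1]^3\times\{0\}$, $x^0=(1,0,1,0)$ and
\begin{gather*}
\varphi_1=\tfrac14u+\tfrac{\sqrt{15}}4|s|,\qquad\varphi_2=-\tfrac18u+\theta p,\\
T(u,p,q,0)=P_C\Big(0,\ \kappa p+\sigma q,\ \sqrt{(\kappa q-\sigma p)^2+u^2},\ 0\Big).
\end{gather*}
The mapping $T$ is composed of a rotation, a Euclidean norm in two coordinates and a projection, so it
is nonexpansive. We have $0\in\Omega$ and $\err=u/8+\theta p$. At every point of $C$, the function
$\varphi_1$ has subgradients of norm $\frac14$ and of norm $1$. Choose the former for $k<n$ and the latter for
$k\ge n$. Then $\lambda_k=\min\{1,4\beta_k\}\ge4b$ for $k<n$, and $\lambda_k=\beta_k\le b$ for $k\ge n$.
The iterates satisfy $u_{k+1}\ge\gamma\lambda_k/8$ and
\begin{align*}
p_{k+1}&=\gamma(p_k-\theta\lambda_k)_++\alpha\min\{1,\kappa p_k+\sigma q_k\},\\
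q_{k+1}&=\gamma q_k+\alpha\min\Big\{1,\sqrt{(\kappa q_k-\sigma p_k)^2+u_k^2}\Big\}.
\end{align*}

Put $\bar p=4\theta b$. Then $\bar p+\sigma=\gamma b/2\le u_k$ for $k\le n$. Suppose that $k<n$, $p_k\le\bar p$ and
$q_k=1$. Then $p_{k+1}\le\alpha(\bar p+\sigma)=\bar p$. Also
$(\kappa-\sigma p_k)^2\ge1-(\bar p+\sigma)^2\ge1-u_k^2$, so $q_{k+1}=1$. By induction, $p_n\le\bar p$ and $q_n=1$.

For every $k$ we have $p_{k+1}\le p_k+\sigma$ and $q_{k+1}\ge q_k-2\sigma$. Since $m\sigma\le\frac18$ and
$\bar p\le\frac18$, it follows that $p_k\le\frac14$ and $q_k\ge\frac34$ for $n\le k\le N$. For these $k$ we get
$p_k+\sigma/2\le\kappa p_k+\sigma q_k\le1$, while $\gamma\theta\lambda_k\le\gamma\theta b=\alpha\sigma/4$.
Hence $p_{k+1}\ge p_k+\alpha\sigma/4$, and
\[
\err(x^N)\ge\theta p_N\ge\theta\alpha m\sigma/4\ge\alpha^2\gamma^3/512 .\qedhere
\]
\end{proof}

\section{Applications}\label{sec:app}

{\it 1. Power stepsizes.} Let $\beta_k=(k+1)^{-a}$ with $a>0$, under the prescribed rule. Theorems
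\ref{thm:iter} and \ref{thm:exact} and Corollary \ref{cor:val} give the following table.
\begin{center}
\begin{tabular}{c|c|c|c}
 & iterates guaranteed & values guaranteed & order of $E_N(\beta)$\\ \hline
$0<a<1/2$ & no & yes & $N^{-\min\{a,\,1/2-a\}}$\\
$a=1/2$ & no & no & $1$\\
$1/2<a\le1$ & yes & no & $1$\\
$a>1$ & no & no & $1$
\end{tabular}
\end{center}
Thus the customary exponent $a=\frac12$ guarantees neither kind of convergence. For $a=\frac14$, both the
error and the fixed point residual are $O(N^{-1/4})$. By Theorem \ref{thm:low}, no sequence has a better
order for the error.

\medskip
{\it 2. Stepsizes that drop in stages.} Let $m=\lceil N^{1/4}\rceil$ and $b=1/(4m)$. Prescribe
$\lambda_k=\beta_k=4b$ for $k<N-m$ and $\lambda_k=\beta_k=b$ afterwards. The computation in the proof of Theorem
\ref{thm:norm} gives $E_N(\beta)\ge\alpha^2\gamma^3/512$, although $\beta_N$ has order $N^{-1/4}$.
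So convexity cannot be replaced by monotonicity in Theorem \ref{thm:exact}.

\medskip
{\it 3. Removing one ingredient.} Corollary \ref{cor:both} needs both the splitting and the mapping $T$.
If $T=I$ and \eqref{steps} holds, then $\sum\beta_k\err(x^k)<\infty$ and
$|\err(x^{k+1})-\err(x^k)|\le2\sqrt5\beta_k$. As in \cite{AIS}, these two facts and $\sum\beta_k=\infty$ imply
$\err(x^k)\to0$. So both kinds of convergence hold.

If instead $\varphi_2=0$, take $\beta_k=1$ for all $k$. Lemma \ref{lem:std}(i) and (vi) give, for $p\in\Omega$,
\[
\|x^{k+1}-p\|^2\le\|x^k-p\|^2-2\gamma\err(z^k)-\gamma\|z^k-x^k\|^2-\alpha\gamma\|z^k-T(x^k)\|^2 .
\]
Hence $\err(x^k)\to0$ and $x^k-T(x^k)\to0$, and the iterates converge weakly to a solution by Lemma
\ref{lem:std}(iii) and (iv). Proposition \ref{prop:speed} even gives $\err(z^N)=O(N^{-1/2})$, which Theorem
\ref{thm:low} excludes for a split objective.

\medskip
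{\it 4. The best iterate.} Our lower bounds concern the last iterate, which is the subject of
\cite[Theorem 1]{ML}. Taking $\beta_k=N^{-1/2}$ and summing \eqref{basic} gives
$\min_{k<N}\err(x^k)\le9/(2\gamma\sqrt N)$. So the best iterate reaches error $\varepsilon$ in
$O(\varepsilon^{-2})$ steps, whereas the last iterate needs on the order of $\varepsilon^{-4}$ steps in the worst case.

\section{Conclusion}\label{sec:con}

For Lipschitz convex minimization on bounded subsets of Hilbert space, the stepsize conditions of Muu and Le
cannot be weakened, and no choice of stepsizes adds convergence of the values to their conclusion.
If one gives up convergence of the iterates and drops the normalization, the last iterate attains the
order $N^{-1/4}$, and no stepsize sequence does better. These statements assume a fixed Mann weight and
parameters $\beta_k$ chosen in advance. We have not treated variable weights or other adaptive rules.

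\end{document}
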